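# THE SEPARABLE SUBMANIFOLDS OF THE EXPONENTIAL STATISTICAL MANIFOLD AND NASH'S EMBEDDING PROBLEM IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr M_\mu$ be the Pistone–Sempi manifold of the probability densities equivalent to $\mu$. We prove that every separable submanifold of $\mathscr M_\mu$, in the usual sense that its tangent spaces split, is a Hilbert manifold on which the Fisher information is a strong Riemannian metric. If $\mu$ is nonatomic, every separable Riemannian Hilbert manifold arises in this way from a submanifold of class $C^1$. In class $C^2$ this converse is false, because Nash's smooth embedding theorem fails in infinite dimensions: we construct a complete analytic metric on $\ell^2$, no open part of which has an isometric immersion in a Hilbert space with uniformly continuous derivative. We also find the exact order of the obstruction. For uniformly analytic metrics near the Euclidean one on an $n$-dimensional ball, second derivatives of order $\sqrt n$ always suffice and are sometimes necessary.

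*Key words and phrases.* Nonparametric statistical manifolds, Orlicz spaces, complemented subspaces, Fisher information, isometric embedding.

## 0. Introduction.

The purpose of this paper is to find out which infinite-dimensional statistical models are submanifolds of the manifold $\mathscr M_\mu$ of Pistone and Sempi (1995), and which geometries they carry. That manifold was built to make global analysis, and in particular the implicit function theorem, available in statistics. Its authors observed that regular parametric models are submanifolds. They also observed that $\mathscr M_\mu$ itself is not Riemannian, since the Fisher information does not define the topology of its tangent spaces.

Splitting and mean parameters were studied by Pistone and Rogantin (1999). Other manifolds, with more convenient model spaces, were proposed by Fukumizu (2009), Grasselli (2010) and Newton (2012). We show that inside $\mathscr M_\mu$ there is no choice of model space: a separable submanifold is necessarily a Riemannian Hilbert manifold for the Fisher information.

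The converse question is whether every geometry occurs. In finite dimension it does. For the metric this follows from Nash (1956). For the metric together with the third cumulant the question was asked by Lauritzen (1987) and answered by Lê (2005); see also Ay, Jost, Lê and Schwachhöfer (2017). In infinite dimension we find that all metrics occur in class $C^1$, and that this is no longer true, even locally, in any class $C^{1,\alpha}$ with $\alpha>0$. We know of no earlier counterexample to Nash's theorem for Hilbert manifolds, and of no earlier determination of the order $\sqrt n$. We also give a sufficient condition for smooth immersion in infinite dimension, but we do not obtain an intrinsic condition that is both necessary and sufficient.

Several ideas come from earlier work. The dichotomy of Section 2 is of the type of Kadec and Pełczyński (1962). Section 3.1 adapts Nash (1954), and the absorption of quadratic errors in Section 3.3 is related to Källén (1978). Multilinear forms with random signs are a classical source of counterexamples [see Varopoulos (1974)]. The importance of uniform continuity of derivatives in Hilbert space was shown by Nemirovskii and Semenov (1973). Isometric immersions with controlled second derivatives are studied by Gromov (2022).

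## 1. The manifold and its relation to Hilbert space.

**1.1. *Notation and contents of the paper.*** Let $(\Omega,\mathscr B,\mu)$ be a probability space and $\mathscr M_\mu$ the set of its strictly positive probability densities. For $f\in\mathscr M_\mu$, let $L^\phi(f)$ be the Orlicz space with norm

$$\|u\|_f=\inf\{a>0:E_f[\cosh(u/a)]\le 2\},$$

and let $L_f$ be its subspace of centered variables. We use the following facts from Pistone and Sempi (1995); see also Cena and Pistone (2007).

The functional $\Psi_f(u)=\ln E_f(e^u)$ is smooth on the open unit ball of $L_f$. The maps $u\mapsto \exp[u-\Psi_f(u)]f$, defined on these balls, are the inverses of the charts $s_f$ of a smooth atlas. Each connected component is homeomorphic to an open set of a Banach space, so $\mathscr M_\mu$ is metrizable. The tangent space at $f$ is $L_f$, and the velocity of a curve is its score. The *Fisher information* is the form $\|u\|_2^2=E_f(u^2)$. From the definition of the norm,

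$$E_f(u^{2m})\le (2m)!\,\|u\|_f^{2m},\qquad m\ge1.\tag{1}$$

As in that paper, we follow Lang (1972). A *submanifold* of class $C^r$, $1\le r\le\infty$, is a subset that is carried locally, by $C^r$ charts, onto an open part of a closed subspace that *splits*, that is, is the range of a bounded projection.

A *Riemannian Hilbert manifold* will be a separable metrizable manifold, at least of class $C^1$, modeled on Hilbert spaces, with a continuous metric that defines the topology of each tangent space. Finite dimension is allowed. For a $C^1$ map $F$ with values in a Hilbert space, $|dF|^2$ denotes the form $v\mapsto|DF(x)v|^2$. The map is an *isometric immersion* of the metric $g$ if $|dF|^2=g$.

Section 2 describes the separable subspaces of $L_f$ that split. Section 3 treats the embedding problem and ends with the main result. Section 4 gives statistical consequences.

**1.2. *Square roots and Gaussian shifts.*** The next two facts are essentially known. For the first see Gibilisco and Pistone (1998). For the second see Example 2.8 of Pistone and Sempi (1995), and Clingman, Murugan and Shock (2015) for its use with Nash's theorem.

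PROPOSITION 1.1. *The map $f\mapsto2\sqrt f$ from $\mathscr M_\mu$ to $L^2(\mu)$ is smooth, and it pulls the scalar product back to the Fisher information.*

PROOF. By (1) and $(2m)!\le4^m(m!)^2$, the $m$th term of the power series of $e^{u/2}$ has $L^2(f\cdot\mu)$-norm at most $\|u\|_f^m$. Hence $u\mapsto e^{u/2}$ is smooth near $0$. In the chart $s_f$ our map is $u\mapsto2\sqrt f\,e^{u/2}/\|e^{u/2}\|_2$, and its derivative at $0$ is $u\mapsto\sqrt f\,u$. □

If $\mu$ is nonatomic, there are independent standard Gaussian variables $\xi_1,\xi_2,\dots$ on $\Omega$. For $a\in\ell^2$ put

$$\xi(a)=\sum_i a_i\xi_i,\qquad \gamma(a)=\exp[\xi(a)-|a|^2/2].$$

PROPOSITION 1.2. *If $\mu$ is nonatomic, $\gamma$ is an isometric diffeomorphism of $\ell^2$ onto a smooth submanifold of $\mathscr M_\mu$.*

PROOF. Let $f=\gamma(a)$. The centered log-likelihood of $\gamma(a+b)$ with respect to $f$ is $u_b=\xi(b)-\langle a,b\rangle$. Under $f$ it has law $N(0,|b|^2)$, so $\|u_b\|_2=|b|$ and $\|u_b\|_f=|b|/\sqrt{2\ln2}$. In the chart $s_f$, the image of $\gamma$ is therefore the unit ball of the closed subspace $\{u_b:b\in\ell^2\}$. The orthogonal projection on this subspace is bounded on $L_f$ by (1). □

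We shall also use the smooth map $\kappa(a)=\sqrt{\gamma(2a)}$, constructed on $[0,1]$ with Lebesgue measure. It satisfies

$$\langle\kappa(a),\kappa(b)\rangle=e^{-|a-b|^2/2},\qquad|\kappa(a)|=1,\qquad|D\kappa(a)v|=|v|.\tag{2}$$

## 2. Splitting subspaces of the Orlicz space.

Fix $f\in\mathscr M_\mu$ and write $\|\cdot\|$ for $\|\cdot\|_f$.

DEFINITION 2.1. A closed subspace $X$ of $L_f$ is *coercive* if there is $c>0$ such that $\|u\|_2\ge c\|u\|$ for all $u\in X$.

By (1), a coercive subspace is a Hilbert space for the Fisher information, with its original topology. When coercivity fails, the whole unit ball of some infinite-dimensional subspace is dominated by a single variable.

PROPOSITION 2.2. *If a closed subspace $X$ of $L_f$ is not coercive, there are an infinite-dimensional closed subspace $X_0\subset X$ and a positive $w\in L^\phi(f)$ such that*

$$|u|\le\|u\|\,w\quad\text{a.s.},\qquad u\in X_0.\tag{3}$$

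PROOF. The inclusion of $X$ in $L^2(f\cdot\mu)$ is not bounded below on any closed subspace of finite codimension. Otherwise its range would be closed and, being injective, it would be bounded below on $X$. Mazur's construction of basic sequences, which chooses each vector in a closed subspace of finite codimension, therefore applies [Lindenstrauss and Tzafriri (1977), 1.a.6 and 2.c.4]. It gives a basic sequence $(u_n)_{n\ge1}$ in $X$, whose partial sum projections have norm at most $2$, with

$$\|u_n\|=1,\qquad\|u_n\|_2\le10^{-n}.$$

Let $X_0$ be its closed span, and fix versions of the $u_n$.

Let $X_n$ be the span of $u_1,\dots,u_n$. Its unit sphere has a $1/2$-net $Y_n$ with at most $5^n$ elements. Put $w_n=2\max_{y\in Y_n}|y|$. Evaluation at a point of $\Omega$ is a linear functional on $X_n$, so $|u|\le\|u\|w_n$ for $u\in X_n$. Since $E_f(e^{|y|})\le4$ for $y\in Y_n$, we have $E_f(e^{w_n/2})\le4\cdot5^n$.

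The event $A_n=\{|u_n|>2^{-n}\}$ has probability at most $25^{-n}$. Put $W=\sup_nw_n1_{A_n}$. By the Cauchy–Schwarz inequality,

$$E_f(e^{W/4})\le1+\sum_nE_f(e^{w_n/4}1_{A_n})\le1+2\sum_n5^{-n/2}<\infty .$$

Thus $w=2W+4$ belongs to $L^\phi(f)$.

Let $u=\sum_{j\le m}a_ju_j$ have norm at most $1$, so that $|a_j|\le4$. Given $\omega$, let $n$ be the largest index not exceeding $m$ with $\omega\in A_n$, and let $n=0$ if there is none. The terms with $j\le n$ contribute at most $2W(\omega)$ to $|u(\omega)|$. The others contribute at most $4\sum_j2^{-j}=4$. This proves (3) for finite sums, and the general case follows by density. □

We need two classical properties of $L^\infty=L^\infty(\mu)$.

(R) Every bounded operator from $L^\infty$ to a Banach space containing no isomorphic copy of $\ell^\infty$ is weakly compact [Rosenthal (1970)].

(DP) If $J:X_0\to L^\infty$ and $T:L^\infty\to X$ are weakly compact, then $TJ$ is compact. This is the Dunford–Pettis property [Grothendieck (1953)].

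THEOREM 2.3. *Let $X$ be a closed subspace of $L_f$ that contains no copy of $\ell^\infty$; for instance, let $X$ be separable or reflexive. Then $X$ splits if and only if it is coercive.*

PROOF. If $X$ is coercive, it is closed in $L^2(f\cdot\mu)$, and the orthogonal projection on $X$ is bounded on $L_f$ by (1).

Conversely, suppose that $X$ splits and is not coercive. Composing with the centering map, we get a bounded projection $P$ of $L^\phi(f)$ onto $X$. Take $X_0$ and $w$ from Proposition 2.2, and define bounded operators

$$J:X_0\ni u\mapsto u/w\in L^\infty,\qquad T:L^\infty\ni v\mapsto P(wv)\in X.$$

Then $TJ$ is the inclusion of $X_0$ in $X$. By (R), $T$ is weakly compact, so $X_0$ is reflexive. Hence $J$ is weakly compact. By (DP) the inclusion is compact, which is impossible since $X_0$ has infinite dimension. □

REMARK 2.4. The splitting assumption cannot be dropped. For nonatomic $\mu$ the space $L_f$ contains $\ell^\infty$, and so it contains a closed copy of every separable Banach space.

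## 3. The geometry of the separable submanifolds.

Propositions 1.1 and 1.2 reduce the description of the possible Fisher metrics to the isometric embedding problem in Hilbert space.

**3.1. *Embeddings of class $C^1$.*** Here the map $\kappa$ takes the place of Nash's spiral.

PROPOSITION 3.1. *Every Riemannian Hilbert manifold $(\Theta,g)$ has an isometric embedding of class $C^1$ in $\ell^2$.*

PROOF. We first show that, for every Riemannian metric $q$ on $\Theta$ and every $\varepsilon>0$, there is a $C^1$ map $F$ into a separable Hilbert space, which is a homeomorphism onto its image, with

$$|F|\le\varepsilon,\qquad q/3\le|dF|^2\le3q/4.\tag{4}$$

Every point has a chart $x$, with values in a closed subspace of $\ell^2$, such that $q/3\le|dx|^2\le q/2$. Choose countably many such charts $(U_j,x_j)$, $j\ge1$, and bump functions $b_j:\Theta\to[0,\pi/2]$. We take $b_j$ smooth and radial in the chart $x_j$, supported in $U_j$, and equal to $\pi/2$ on an open set $V_j$, where the $V_j$ cover $\Theta$. Put

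$$a_j=\sin b_j\prod_{i<j}\cos b_i .$$

This family is locally finite, $\sum a_j^2=1$, and $|da_j|^2\le C_jq$ for some constants $C_j$.

Choose $\lambda_j\ge1/\varepsilon$ with $C_j\lambda_j^{-2}\le2^{-j-2}$. Let $F$ be the orthogonal direct sum of the maps $\lambda_j^{-1}a_j\kappa(\lambda_jx_j)$, extended by zero. By (2),

$$|dF|^2=\sum_ja_j^2|dx_j|^2+\sum_j\lambda_j^{-2}|da_j|^2,$$

and (4) follows. Suppose $F(\theta_m)\to F(\theta)$, and choose $j$ with $a_j(\theta)>0$. The norm of the $j$th component shows that $a_j(\theta_m)\to a_j(\theta)$. Hence $\theta_m\in U_j$ eventually, and (2) gives $x_j(\theta_m)\to x_j(\theta)$. Thus $F$ is a homeomorphism onto its image.

Now put $q_0=g$. Let $F_m$ satisfy (4) with $q=q_m$ and $\varepsilon=2^{-m}$, and put $q_{m+1}=q_m-|dF_m|^2$. Then $q_m/4\le q_{m+1}\le2q_m/3$, so the construction can be continued, and $|dF_m|^2\le(2/3)^mg$. The direct sum of the $F_m$ converges locally uniformly together with its derivative, and it is isometric. Because of its first component it is a homeomorphism onto its image. Its derivative has closed range, so the image is a submanifold. □

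**3.2. *An obstruction to higher regularity.*** We construct metrics that can be induced only by maps with a fixed proportion of their energy in spherical harmonics of degree comparable to the dimension or higher.

Let $S$ be the unit sphere of $\mathbb R^n$, with uniform probability $\sigma$. The letters $a,b$ now denote pairs $(i,j)$ with $i<j$, ordered in some fixed way. For $a=(i,j)$ put

$$p_a(x)=x_ie_j-x_je_i,\qquad(x\wedge v)_a=\langle p_a(x),v\rangle,\qquad J_a=x_i\partial_j-x_j\partial_i .$$

We have $|x\wedge v|\le|x||v|$. The operators $J_a$ are skew-symmetric in $L^2(\sigma)$, and $\sum J_a^2$ is the spherical Laplacian. They preserve the space $\mathscr H_m$ of spherical harmonics of degree $m$, on which $-\sum J_a^2$ equals $\nu_m=m(m+n-2)$.

Given a symmetric matrix $(R_{ab})$, define

$$M(x)=\sum_{a,b}R_{ab}\,p_a(x)p_b(x)^{T},\qquad Q(F)=\sum_{a,b}R_{ab}\int\langle J_aF,J_bF\rangle\,d\sigma .$$

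Put also $\mathscr E(F)=\sum_a\int|J_aF|^2d\sigma$. If $F$ is a Hilbert-valued map of class $C^1$ near $S$, then $J_aF=DF\,p_a$, and so

$$Q(F)=\int\operatorname{tr}(M\,DF^*DF)\,d\sigma.\tag{5}$$

Finally, let $\eta(s)=[12\,s\ln(2e/s)]^{1/2}$. This function is increasing on $]0,1]$ and tends to $0$ at $0$.

PROPOSITION 3.2. *There is $n_0$ such that, for every $n\ge n_0$, some symmetric matrix $(R_{ab})$ has the following properties.*

(a) *$\left|\sum_{a,b} R_{ab}(x\wedge v)_a(y\wedge w)_b\right|\le14\,|x||v||y||w|$ for all $x,v,y,w\in\mathbb R^n$.*

(b) *$\int\operatorname{tr}M\,d\sigma=0$ and $\int\operatorname{tr}M^2\,d\sigma\ge n/4$.*

(c) *$|Q(F)|\le\eta(m/n)\,\mathscr E(F)$ for all $F\in\mathscr H_m$ and $1\le m\le n$.*

PROOF. Let $R_{aa}=0$ and $R_{ab}=R_{ba}=\varepsilon_{ab}/\sqrt n$ for $a<b$, where the $\varepsilon_{ab}$ are independent symmetric signs.

(a) For fixed unit vectors the sum is a linear combination of the signs, and the squares of its coefficients add up to at most $2/n$. By Hoeffding's inequality, its absolute value exceeds $7$ with probability at most $2e^{-49n/4}$. A $1/8$-net of $S$ can be chosen with at most $17^n$ points. The norm of a 4-linear form is at most twice its maximum on such a net. Since $4\ln17<49/4$, (a) holds with probability tending to $1$.

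(b) For $a\ne b$, the product $\langle p_a,p_b\rangle$ is either $0$ or $\pm x_ix_j$ with $i\ne j$. This gives the first assertion. On $S$ we have $|p_a|\le1$ and $\sum|p_a|^2=n-1$. Therefore

$$E\operatorname{tr}M(x)^2=\frac2n\sum_{a<b}\left(|p_a|^2|p_b|^2+\langle p_a,p_b\rangle^2\right)\ge\frac{(n-1)(n-2)}n\ge\frac n2$$

for $n\ge6$. The variable $Y=\int\operatorname{tr}M^2d\sigma$ is the squared norm of a sum of Hilbert space vectors with random signs, so $E(Y^2)\le3(EY)^2$. By the Paley–Zygmund inequality, $Y\ge n/4$ with probability at least $1/12$.

(c) We use the following inequality [Tropp (2012), Theorem 4.1]. If $A_k$ are symmetric matrices of order at most $d$ and $\|\sum A_k^2\|\le V$, then

$$P\left(\Big\|\sum\varepsilon_kA_k\Big\|\ge s\right)\le2d\,e^{-s^2/(2V)}.$$

On $\mathscr H_m$ the form $Q$ is represented by $\sum_{a<b}\varepsilon_{ab}A_{ab}$, where $A_{ab}=-(J_aJ_b+J_bJ_a)/\sqrt n$. In the norm of $L^2(\sigma)$,

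$$\sum_{a<b}\|A_{ab}F\|^2\le\frac2n\sum_{a,b}\|J_aJ_bF\|^2=\frac{2\nu_m^2}n\|F\|^2 .$$

Thus we may take $V=2\nu_m^2/n$. For $m\le n$ we have $\dim\mathscr H_m\le\binom{n+m}m\le d_m:=(2en/m)^m$. With $s=\nu_m\eta(m/n)$, the probability of failure is at most $2d_m^{-2}\le 2(2en)^{-2}$. Now sum over $m\le n$ and use $\mathscr E(F)=\nu_m\|F\|^2$. It follows that (c) holds with probability tending to $1$.

For large $n$ the three properties therefore hold together with positive probability. □

Fix such a matrix for each $n\ge n_0$, and write $M_n$ for $M$. By (a), $\|M_n(x)\|\le14|x|^2$.

PROPOSITION 3.3. *Let $0<t\le1/28$, choose $\delta\in\,]0,1]$ with $\eta(\delta)\le t/16$, and let $n\ge\max(n_0,1/\delta)$. Let $F$ be a $C^1$ map from a neighborhood of $S$ to a Hilbert space. Assume that, for some $\alpha,K\ge0$ and all $x,y\in S$,*

$$DF(x)^*DF(x)=I+tM_n(x),\qquad\|DF(x)-DF(y)\|\le\alpha+K|x-y|.$$

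*Then*

$$\sqrt{t/112}\le\alpha+(K+2)\sqrt{2/(\delta n)}.\tag{6}$$

PROOF. Let $F_m$ be the component of $F$ of degree $m$, and put $\mathscr E_m=\mathscr E(F_m)$. By skew-symmetry, the component of degree $m$ of $J_aF$ is $J_aF_m$. Since $\|DF\|^2\le2$ on $S$, we get

$$Q(F)=\sum_mQ(F_m),\qquad\sum_m\mathscr E_m=\mathscr E(F)\le2n .$$

Apply Proposition 3.2(a) to the tangential gradient of each coordinate of $F_m$. This gives $|Q(F_m)|\le14\,\mathscr E_m$ for all $m$. For $m\le\delta n$ we use (c) instead, again coordinate by coordinate. By (5) and (b),

$$\frac{tn}4\le Q(F)\le2n\,\eta(\delta)+14\sum_{m>\delta n}\mathscr E_m .$$

Hence

$$\sum_{m>\delta n}\mathscr E_m\ge\frac{tn}{112}.\tag{7}$$

We now bound the same sum from above. Consider the Hilbert-valued function $U=(J_aF)_a$. Its component of degree $m$ has squared norm $\mathscr E_m$. Every linear map $A$ on $\mathbb R^n$ with values in a Hilbert space satisfies $\sum_a|Ap_a(x)|^2\le n\|A\|^2|x|^2$. Consequently,

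$$|U(x)-U(y)|\le\sqrt n\,[\alpha+(K+2)|x-y|].\tag{8}$$

Let $Z$ be uniform on $S$, and let $Z'$ be obtained from $Z$ through the Markov kernel $\exp(\tau\sum J_a^2)$, with $\tau=1/(\delta n^2)$. If $m>\delta n$, then $m\ge2$ and $\tau\nu_m\ge1$. Therefore

$$E|U(Z)-U(Z')|^2=2\sum_m(1-e^{-\tau\nu_m})\,\mathscr E_m\ge\sum_{m>\delta n}\mathscr E_m .$$

On the other hand, $E|Z-Z'|^2=2(1-e^{-\tau(n-1)})\le2/(\delta n)$. Now (6) follows from (7), (8) and Minkowski's inequality. □

Identify $\ell^2$ with the Hilbert sum of the spaces $\mathbb R^n$, $n\ge n_0$. For $x=(x^{(n)})$, let $\mathbf M(x)$ be the block diagonal operator with blocks $M_n(x^{(n)})$. It is a continuous quadratic polynomial in $x$. For $0<\varepsilon\le1/28$ define

$$g_x=I+\varepsilon\,\frac{\mathbf M(x)}{1+|x|^2}.\tag{9}$$

This metric is real analytic, and its derivative of each order is bounded. It satisfies $\|g_x-I\|\le14\varepsilon\le 1/2$, so it is complete.

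THEOREM 3.4. *No nonempty open subset of $\ell^2$, with the metric* (9), *has an isometric immersion with uniformly continuous derivative in any Hilbert space. In particular it has none of class $C^2$, and none of class $C^{1,\alpha}$ with $\alpha>0$.*

PROOF. Suppose $F$ is such an immersion. Its domain contains a ball of radius $2\rho\le2$ whose center $x_0$ has only finitely many nonzero blocks. For large $n$, consider the map $x\mapsto F(x_0+\rho x)/\rho$ on the ball of radius $2$ of the $n$th block. At the points of $S$ it induces the metric $I+tM_n$, where

$$t=\frac{\varepsilon\rho^2}{1+|x_0|^2+\rho^2}$$

does not depend on $n$.

Take $0<\alpha<\sqrt{t/112}$. Since $DF$ is bounded and uniformly continuous, there is $K$ such that $\|DF(x)-DF(y)\|\le\alpha+K|x-y|$ everywhere. Then (6) holds for all large $n$ with the same $t,\delta,\alpha,K$, which is absurd.

A map of class $C^2$ or $C^{1,\alpha}$ has a uniformly continuous derivative near each point, and the last assertion follows. □

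**3.3. *Smooth immersions and the exact order of the obstruction.*** Let $H$ be a separable real Hilbert space. Denote by $\mathscr A(\rho,c)$ the set of holomorphic maps $k$ on the open ball of radius $\rho$ of the complexification of $H$ such that $k(z)$ is a complex symmetric operator, $\|k(z)\|\le c$, and $k(z)$ is real when $z$ is real.

Let $\Lambda$ be a self-adjoint operator on $H$ with $\|\Lambda\|\le1$, and let $N=\max(1,\operatorname{tr}\Lambda^4)$. Consider the metrics

$$g[k]_x=I+\Lambda k(\Lambda x)\Lambda .$$

The number $N$ plays the role of a dimension. It equals $n$ when $H=\mathbb R^n$ and $\Lambda=I$.

PROPOSITION 3.5. *If $N<\infty$ and $k\in\mathscr A(3,1/4)$, the metric $g[k]$ on the ball $|x|<3/2$ has a smooth isometric immersion $F$ in a Hilbert space, with*

$$\|D^mF\|\le C_mN^{(m-1)/2},\qquad m\ge0.\tag{10}$$

*The constants $C_m$ depend on $m$ only.*

PROOF. Assume first that $H=\mathbb R^n$. We shall use Hölder's inequality for the Hilbert–Schmidt norm, in the form $\|\Lambda A\Lambda\|_{HS}^2\le N\|A\|^2$.

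*Step 1: one Gaussian model.* Let $h\in\mathscr A(\rho,1/2)$ with $\rho>2$, let $G=g[h]$, and let $\lambda\ge6\sqrt N$. Let $\varphi_x$ be the Gaussian density on $\mathbb R^n$ with mean $\lambda x$ and covariance $G_x^{-1}$. Put

$$F_{h,\lambda}(x)=(2/\lambda)\sqrt{\varphi_x}\in L^2(\mathbb R^n).$$

The Fisher information of this Gaussian family in the direction $v$ is $\lambda^2G(v,v)+\frac12\operatorname{tr}[(G^{-1}\partial_vG)^2]$. Hence

$$|dF_{h,\lambda}|^2=g[h+\lambda^{-2}s],\tag{11}$$

where, with $\Gamma=(I+\Lambda h(z)\Lambda)^{-1}$,

$$s(z)(v,w)=\tfrac12\operatorname{tr}\left[\Gamma\Lambda\,\partial_vh(z)\,\Lambda\Gamma\Lambda\,\partial_wh(z)\,\Lambda\right].$$

Since $\|\Gamma\|\le2$, Cauchy's inequality gives

$$s\in\mathscr A\left(\rho-\beta,\;N/(2\beta^2)\right),\qquad0<\beta<\rho.\tag{12}$$

*Step 2: its derivatives.* The function $\sqrt{\varphi_x}$ has the holomorphic extension

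$$\psi_z(y)=(2\pi)^{-n/4}(\det G_z)^{1/4}\exp\left[-\tfrac14G_z(y-\lambda z,y-\lambda z)\right].$$

Let $|z|<5/3$ and $|\operatorname{Im}z|<1/\lambda$. Write $G_z=A+iB$ and $b=\lambda\operatorname{Im}z$. A Gaussian integration gives

$$\int|\psi_z|^2dy=\left(\frac{|\det(A+iB)|}{\det A}\right)^{1/2}\exp\left[\tfrac12\langle Ab,b\rangle+\tfrac12\langle A^{-1}Bb,Bb\rangle\right].$$

Here $1/2\le A\le3/2$, $\|B\|\le1/2$ and $|b|\le1$, so the second factor is at most $e$.

The first factor is $\prod(1+\beta_i^2)^{1/4}$, where the $\beta_i$ are the eigenvalues of $A^{-1/2}BA^{-1/2}$. It is therefore at most $\exp\|B\|_{HS}^2$. On the ball of radius $5/3$ we have $\|Dh\|\le3/2$, and $h$ is real at real points. Hence $\|B\|_{HS}^2\le9N/(4\lambda^2)\le1$.

Thus $z\mapsto\psi_z$ is a holomorphic $L^2$-valued map on this domain, bounded by an absolute constant. The domain contains the ball of radius $1/\lambda$ around each real $x$ with $|x|<3/2$. At such points Cauchy's inequalities give

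$$\|D^mF_{h,\lambda}\|\le C_m'\lambda^{m-1}.\tag{13}$$

*Step 3: iteration.* For $j\ge0$ put

$$\delta_j=4^{-j^2},\qquad c_j=\delta_j-\delta_{j+1},\qquad\rho_j=2+2^{-j},\qquad\lambda_j=6\cdot8^j\sqrt N .$$

Start from $k_0=k$. Given $k_j\in\mathscr A(\rho_j,1/4)$, the map $h_j=\delta_jk_j/c_j$ belongs to $\mathscr A(\rho_j,1/2)$. Let $F_j=F_{h_j,\lambda_j}$, let $s_j$ be the corresponding term in (11), and put

$$k_{j+1}=-\frac{c_j}{\delta_{j+1}\lambda_j^2}\,s_j .$$

By (12), $\|s_j\|\le2\cdot4^jN$ on the ball of radius $\rho_{j+1}$. Since $c_j/\delta_{j+1}\le4^{2j+1}$, we get $\|k_{j+1}\|\le8/36$ there. So $k_{j+1}\in\mathscr A(\rho_{j+1},1/4)$ and the construction continues. By (11),

$$c_j|dF_j|^2=\delta_j\,g[k_j]-\delta_{j+1}\,g[k_{j+1}].$$

Let $F$ be the orthogonal direct sum of the maps $\sqrt{c_j}\,F_j$. The series $\sum_j2^{-j^2}8^{j(m-1)}$ converges for each $m$, so (13) shows that $F$ is smooth and satisfies (10). The last display telescopes to $|dF|^2=g[k]$.

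*Step 4: infinite dimension.* The operator $\Lambda$ is compact. Let $P_n$ project on the first $n$ vectors of an orthonormal basis of eigenvectors. The previous steps give immersions $F^{(n)}$ for the restrictions of $g[k]$ to $P_nH$, and all of them satisfy (10).

Let $F(x)$ be the class of the sequence $(F^{(n)}(P_nx))$ in the ultraproduct of the target spaces along a free ultrafilter. This ultraproduct is a Hilbert space. The remainders in Taylor's formula are uniform in $n$, so $F$ is smooth, can be differentiated term by term, and satisfies (10). Finally,

$$|DF(x)v|^2=\lim_ng[k]_{P_nx}(P_nv,P_nv)=g[k]_x(v,v).\qquad\square$$

Let $\mathscr G_n$ be the set of metrics $I+k$ on the ball $|x|<3/2$ of $\mathbb R^n$, with $k\in\mathscr A(3,1/4)$.

THEOREM 3.6. *There are absolute constants $c,C>0$ such that, for all large $n$,*

$$c\sqrt n\le\sup_{g\in\mathscr G_n}\ \inf_F\ \sup_{|x|\le1}\|D^2F(x)\|\le C\sqrt n,$$

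*where $F$ ranges over the $C^2$ isometric immersions of $g$ in Hilbert spaces.*

PROOF. The upper bound is Proposition 3.5 with $\Lambda=I$.

For the lower bound, split the four arguments in Proposition 3.2(a) into real and imaginary parts. This gives $\|M_n(z)\|\le56|z|^2$ for complex $z$. Hence $I+tM_n\in\mathscr G_n$ for $t=10^{-4}$. Now apply (6) with $\alpha=0$ and $K=\sup_{|x|\le1}\|D^2F(x)\|$. □

The Christoffel symbols of the metrics in $\mathscr G_n$ are bounded, as bilinear maps, uniformly in $n$. The theorem therefore also holds with the second fundamental form in place of $D^2F$.

**3.4. *Main result.*** Submanifolds of $\mathscr M_\mu$ are endowed with the Fisher information.

THEOREM 3.7. *Let $1\le r\le\infty$.*

(a) *For any $\mu$, every separable $C^r$ submanifold of $\mathscr M_\mu$ is a Riemannian Hilbert manifold, and it has a $C^r$ isometric immersion in $\ell^2$.*

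(b) *If $\mu$ is nonatomic, every $C^r$ submanifold of $\ell^2$ is isometric to a $C^r$ submanifold of $\mathscr M_\mu$.*

(c) *If $\mu$ is nonatomic, the separable $C^1$ submanifolds of $\mathscr M_\mu$ are, up to isometry, exactly the Riemannian Hilbert manifolds.*

(d) *For no $\mu$ is the metric* (9), *on a nonempty open set, the Fisher information of a $C^2$ map into $\mathscr M_\mu$. The same holds for maps of class $C^{1,\alpha}$, $\alpha>0$.*

PROOF. (a) The tangent spaces are separable and split, so they are coercive by Theorem 2.3. The submanifold is therefore modeled on Hilbert spaces, whose topology is defined by the Fisher information. By Proposition 1.1 the metric is of class $C^{r-1}$, and $f\mapsto2\sqrt f$ is an isometric immersion. Its image lies in a separable subspace of $L^2(\mu)$.

(b) Compose with the map $\gamma$ of Proposition 1.2.

(c) Combine (a), (b) and Proposition 3.1.

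(d) Composition with $f\mapsto2\sqrt f$ would contradict Theorem 3.4. □

## 4. Application to statistical models.

The splitting condition has a direct statistical meaning: it is the existence of a differentiable Fisher-consistent functional.

THEOREM 4.1. *Let $\Theta$ be an open set in a Banach space $B$ containing no copy of $\ell^\infty$. Let $\theta\mapsto p_\theta\in\mathscr M_\mu$ be of class $C^r$, $r\ge1$, and let $f=p_{\theta_0}$. The following are equivalent.*

(a) *There is a map $\hat\theta$ from a neighborhood of $f$ to $B$, differentiable at $f$, with $\hat\theta(p_\theta)=\theta$ near $\theta_0$.*

(b) *For some $c>0$, the Fisher information at $\theta_0$ in each direction $v$ is at least $c\|v\|_B^2$.*

(c) *The model maps a neighborhood of $\theta_0$ diffeomorphically onto a $C^r$ submanifold.*

*If they hold, $B$ is isomorphic to a Hilbert space. If moreover $r\ge2$, then $\hat\theta(h)$ can be taken to be the unique maximizer near $\theta_0$ of $\theta\mapsto E_h[\ln(p_\theta/f)]$, and this functional is of class $C^{r-1}$.*

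PROOF. Put $u(\theta)=s_f(p_\theta)$ and $A=Du(\theta_0)$.

Under (a), $A$ has a bounded left inverse. Its range is then isomorphic to $B$ and splits, and Theorem 2.3 gives (b). Under (b), $A$ is an isomorphism onto a coercive subspace, which splits, and the inverse function theorem gives (c). Under (c), a chart adapted to the submanifold provides a local retraction onto it, and (a) follows.

For the last assertion let $w=s_f(h)$. The function to be maximized is $D\Psi_f(w)u(\theta)-\Psi_f(u(\theta))$. Its derivative in $\theta$ is

$$[D\Psi_f(w)-D\Psi_f(u(\theta))]\circ Du(\theta),$$

which vanishes when $w=u(\theta)$. Its second derivative at $(\theta_0,0)$ is minus the Fisher information. By (b) this is an isomorphism of $B$ onto $B^*$, so the implicit function theorem applies. The second derivative stays negative definite nearby, and hence the critical point is the unique maximizer on a small ball. □

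REMARK 4.2. Let $X$ be a closed subspace of $L_f$, and consider the exponential model that it generates. The mean parameter is $u\mapsto D\Psi_f(u)|_X\in X^*$, and its derivative at $0$ is the covariance operator $X\to X^*$. By (1), this operator sends $u$ to a functional of norm at most $\sqrt2\,\|u\|_2$. It is therefore invertible exactly when $X$ is coercive. So a separable exponential model is a submanifold near $f$ if and only if its mean parameter is a local diffeomorphism at $0$.

REMARK 4.3. Let $\ell_v$ and $\ell_{vv}$ be the first two derivatives of the log-likelihood of a $C^2$ model in the direction $v$. The second derivative of $2\sqrt{p_\theta}$ has squared norm

$$E_{p_\theta}\left[(\ell_{vv}+\ell_v^2/2)^2\right].$$

By Theorem 3.6, for large $n$ there is a metric in $\mathscr G_n$ such that, in every $C^2$ model having it as Fisher information, this expectation is at least a constant times $n$ at some point and in some unit direction. Conversely, if $\mu$ is nonatomic, composing the immersion of Proposition 3.5 with $\gamma$ realizes every metric of $\mathscr G_n$ with this expectation bounded by a constant times $n$.

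We conclude with Lauritzen's problem, in which the third cumulant of the score is prescribed as well as the metric. In infinite dimension it has a negative answer already in class $C^1$.

PROPOSITION 4.4. *There is a bounded symmetric trilinear form $T$ on $\ell^2$ that is not, at any point, the third cumulant of the score of a $C^1$ map from an open set of $\ell^2$ to any $\mathscr M_\mu$.*

PROOF. On $\mathbb R^n$ take a symmetric tensor with entries $\pm n^{-1/2}$ on triples of distinct indices and $0$ elsewhere. With independent signs for distinct unordered triples, the argument of Proposition 3.2(a) gives a choice whose norm is bounded by an absolute constant. Its entries satisfy $\sum T_{ijk}^2=(n-1)(n-2)$. Let $T$ be the direct sum of these forms.

Suppose $T$ is the third cumulant of the score at some point. Let $Z\in\mathbb R^n$ be the vector of the scores of the $n$th block, and let $Z'$ be an independent copy. By (1), the $L^4$-norm of $\langle v,Z\rangle$ is at most $C|v|$, with $C$ independent of $n$. Hence $E|Z|^4\le C^4n^2$, and

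$$\sum_{i,j,k}T_{ijk}^2=E\langle Z,Z'\rangle^3\le C^3E|Z'|^3\le C^6n^{3/2}.$$

This is false for large $n$. □

In particular, the convex potential $|x|^2/2+T(x,x,x)/6$ defines near the origin of $\ell^2$ a dually flat geometry that is not the geometry of any $C^1$ model in $\mathscr M_\mu$.
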